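# Reasoning about Continuously Moving Connected Regions: The Plane vs. Other Dimensions

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the computational cost of requiring that the regions described by $\mathcal{RCC}$-8 are connected and move continuously through Euclidean space, changing shape as they go. Our main result is that, in the plane, it is undecidable whether such regions can get from one qualitative description to another while given pairs stay in contact and other given pairs stay apart. This holds for arbitrary compact connected regions, for discs and for simple polygons. Consequently the logic $\mathcal{PTL}[\mathcal{RCC}\text{-}8]$, which applies temporal operators to spatial formulas only, is undecidable over real time under this interpretation. In every other dimension the same logic of connected regions is PSPACE-complete. From dimension three upwards, the usual dominance conditions describe their possible motions exactly. Finally, in every dimension from two upwards there is a fixed $\mathcal{RCC}$-8 network for which it is undecidable whether one arrangement of polyhedral balls can be deformed into another, through balls, without violating the network.

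## 1. Introduction

Qualitative spatial calculi were meant from the start to describe change. The eight relations of $\mathcal{RCC}$-8 came with a *conceptual neighbourhood graph*, which lists the transitions open to two continuously moving regions (Randell, Cui, & Cohn, 1992; Egenhofer & Al-Taha, 1992). This graph underlies qualitative spatial simulation (Cui, Cohn, & Randell, 1992). Galton (2000) refined it to a *dominance* relation, and Davis (2001) identified metrics on regions for which it is sound.

The known complexity results are encouraging. Gabelaia, Kontchakov, Kurucz, Wolter and Zakharyaschev (2005) separate languages that only express changes in the truth-values of spatial propositions from languages that compare regions at different moments. All of their high lower bounds concern the second kind. The basic language of the first kind, $\mathcal{PTL}[\mathcal{RCC}\text{-}8]$, is PSPACE-complete, and its fragment with only 'always' and 'sometime' is NP-complete.

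In their models, however, the positions of a region at different moments are unrelated. Continuity is imitated by axioms saying that consecutive relations are neighbours. The complexity analyses of Gerevini and Nebel (2002) and Westphal, Hué, Wölfl and Nebel (2013) rest on the same kind of substitute. Cohen-Solal (2020, Remark 2) raises the question whether it is exact for the regions of $\mathbb R^n$, or indeed for any space of regions. Yet the questions one would like to answer concern actual motions:

(A) Can the regions get from an arrangement of one kind to an arrangement of another, while given constraints hold all along?

(B) Can this particular arrangement be deformed into that one under given constraints?

(C) Is a given temporal specification true of some motion?

*Our aim is to find out when these questions can be answered algorithmically for connected regions that really move continuously in $\mathbb R^n$.* The outcome depends on the dimension.

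- In the plane, all three questions are undecidable. Conjunctions of the constraints 'in contact' and 'disconnected' suffice, and for (B) one fixed set of constraints does.
- For $n\ge3$, the neighbourhood and dominance conditions are exact. This answers Cohen-Solal's question in these dimensions. Question (C), for $\mathcal{PTL}[\mathcal{RCC}\text{-}8]$, is PSPACE-complete for every $n\neq2$.
- If the regions must remain topological balls, (B) is undecidable for every $n\ge2$.

The planar result is caused by motion: static $\mathcal{RCC}$-8 satisfiability over discs in the plane is in NP (Schaefer, Sedgwick, & Štefankovič, 2003). The closest negative results use means that are not available here. Kontchakov, Nenov, Pratt-Hartmann and Zakharyaschev (2013) apply a connectedness predicate to Boolean combinations of regions. Gabelaia et al. (2005) apply temporal and topological operators to spatial terms. Say and Akın (2003), who rule out exact qualitative simulation of differential equations, use arithmetic on real quantities.

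Section 2 fixes the languages and the notion of motion. Section 3 states the results and explains the ideas behind them. Section 4 collects them in Table 1 and lists open problems. The full proofs are in the appendices.

## 2. Logics of Space and Motion

### 2.1 Regions and $\mathcal{RCC}$-8

A *region* is a nonempty compact subset of $\mathbb R^n$ that is the closure of its interior. A *ball* is a region homeomorphic to the $n$-cube; for $n=2$ we call it a *disc*. Writing $\mathbb I$ for the interior, put

$$\begin{aligned}
\mathsf C(X,Y)&\iff X\cap Y\ne\emptyset, & \mathsf O(X,Y)&\iff \mathbb IX\cap\mathbb IY\neq\emptyset,\\
\mathsf P(X,Y)&\iff X\subseteq Y, & \mathsf{NTPP}(X,Y)&\iff X\subseteq\mathbb IY\text{ and }X\ne Y.
\end{aligned}$$

The eight *base relations* $\mathsf{DC}$, $\mathsf{EC}$, $\mathsf{PO}$, $\mathsf{EQ}$, $\mathsf{TPP}$, $\mathsf{NTPP}$, $\mathsf{TPPi}$ and $\mathsf{NTPPi}$ are the possible combinations of truth-values of these predicates on $(X,Y)$ and $(Y,X)$. In particular, $\mathsf{DC}=\neg\mathsf C$.

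A *scenario* over a finite set $V$ of variables assigns base relations to all pairs, in a way that is realised by nonempty regular closed sets in some topological space. A *network* is a conjunction of constraints, each restricting one pair to a set of base relations. A *contact network* is a conjunction of atoms $\mathsf C(X,Y)$ and $\mathsf{DC}(X,Y)$. Pairs that a network does not mention are unconstrained.

### 2.2 Continuous Motion

A *motion* over an interval $J\subseteq\mathbb R$ assigns a region $X(t)$ to each variable $X$ and each $t\in J$, subject to two conditions:

**(M1)** the *history* $\{(y,t)\mid y\in X(t)\}$ is compact over every compact subinterval of $J$;

**(M2)** the *interior history* $\{(y,t)\mid y\in\mathbb IX(t)\}$ is open in $\mathbb R^n\times J$.

A region is the closure of its interior. So these conditions say that $X(t)$ and the closure of its complement both vary continuously in the Hausdorff distance, which is the *dual-Hausdorff* continuity of Davis (2001).

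A motion is *tame* if every region is always a polyhedral ball, is moved by an isotopy, and has a semialgebraic history. In the plane, tame motions are motions of simple polygons.

We call $\mathsf C$, $\mathsf P$, $\neg\mathsf O$ and $\neg\mathsf{NTPP}$ the *closed conditions*. In any motion, each of them holds of a pair $X,Y$ on a closed set of moments. Indeed, over a compact interval, the moments satisfying $\mathsf C$, or $\neg\mathsf{NTPP}$, form the projection of a compact set. The moments satisfying $\mathsf O$, or $\neg\mathsf P$, form the projection of an open set.

A base relation $b$ *dominates* $b'$ if $b$ implies every closed condition, on $(X,Y)$ or $(Y,X)$, that $b'$ implies. Apart from the reflexive cases:

- $\mathsf{EC}$ dominates $\mathsf{DC}$ and $\mathsf{PO}$;
- $\mathsf{TPP}$ dominates $\mathsf{PO}$ and $\mathsf{NTPP}$, and likewise for the inverses;
- $\mathsf{EQ}$ dominates everything except $\mathsf{DC}$ and $\mathsf{EC}$.

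This is Galton's relation. Two base relations are conceptual *neighbours* if one dominates the other.

### 2.3 Reasoning Problems

Each class of motions gives rise to three problems, corresponding to (A)–(C).

- *Reachability.* Given networks $\Theta_0,\Theta,\Theta_1$, is there a motion over $[0,1]$ that satisfies $\Theta_0$ at $0$, $\Theta_1$ at $1$ and $\Theta$ throughout?
- *Deformation for $\Theta$.* Given two models of $\Theta$ by polyhedral balls with rational vertices, is there a motion from the first to the second that satisfies $\Theta$ throughout?
- *Satisfiability.* Given a $\mathcal{PTL}[\mathcal{RCC}\text{-}8]$-formula, is it true at some moment of some motion over $\mathbb R$?

The formulas are built from atoms $b(X,Y)$, for base relations $b$, using the Booleans and the operators $\mathcal U$ and $\mathcal S$. The formula $\varphi\,\mathcal U\,\psi$ holds at $t$ if $\psi$ holds at some $t'>t$ and $\varphi$ holds throughout $(t,t')$. The operator $\mathcal S$ is its mirror image. The fragment $\mathcal{PTL}_\Box[\mathcal{RCC}\text{-}8]$ has only $\Box_F$, $\Diamond_F$ and their past counterparts.

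The *topological temporal models* of Gabelaia et al. interpret a variable, at each moment, by an arbitrary regular closed set in a fixed topological space. We use the following known result.

**Theorem 2.1** (Reynolds, 2010; Gabelaia et al., 2005, Theorem 3.1). *Over the flow of time $\langle\mathbb R,<\rangle$, satisfiability is in* PSPACE *for propositional formulas with $\mathcal U$ and $\mathcal S$, and also for $\mathcal{PTL}[\mathcal{RCC}\text{-}8]$-formulas in topological temporal models.*

## 3. Reasoning about Continuous Motion

### 3.1 Undecidability in the Plane

Let $\mathcal K$ be any class of motions of connected regions in $\mathbb R^2$ that contains all tame motions.

**Theorem 3.1.** *Reachability in $\mathcal K$ is undecidable, even if $\Theta$ is a contact network and $\Theta_0$, $\Theta_1$ are single $\mathsf C$-atoms.*

**Theorem 3.2.** *There is a contact network whose deformation problem in $\mathcal K$ is undecidable.*

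Both theorems are proved in Appendix A, by reductions of the halting problem that do not depend on $\mathcal K$. In the direction from motions to computations, only (M1) is used. So the results also hold for plain Hausdorff continuity.

There are only finitely many scenarios over given variables, and so the unbounded memory must be something that $\mathcal{RCC}$-8 cannot see. We use twisting. Two pegs hang from the ceiling of a room on disjoint ropes, and two disjoint strings lead from the pegs to the floor. A string can grow a second arm over the other peg, touch the floor with it, and withdraw its first arm. This twists the strings by half a turn relative to the ropes. The ropes may regrow in the same manner, but each prevents the other from undoing the twist. The twist is therefore a counter. It is tested for zero by drawing a wall down the middle of the room.

A finite control is obtained from regions that must take one of several routes and block each other where routes cross. Everything is kept in place by a grid of further regions, which has only one planar embedding. Rigid planar frames and crossing gadgets of this general kind are familiar from the NP-hardness of recognising string graphs (Kratochvíl, 1991).

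The instance produced by the reduction is positive iff

$$\Theta_0\wedge\Theta\wedge\Box_F\Theta\wedge\Diamond_F\Theta_1$$

is satisfiable. As positive instances correspond to halting computations, we obtain:

**Corollary 3.3.** *Satisfiability of $\mathcal{PTL}_\Box[\mathcal{RCC}\text{-}8]$-formulas, and so of $\mathcal{PTL}[\mathcal{RCC}\text{-}8]$-formulas, in $\mathcal K$ is undecidable. The formulas valid in $\mathcal K$ are not recursively enumerable.*

Thus no recursive set of continuity axioms is complete for connected regions in the plane. Nor can an algorithm construct, from a list of variables, a finite transition graph whose paths give exactly the scenario sequences of tame planar motions. Such a graph would decide reachability.

### 3.2 The Other Dimensions

Renz (1998) showed that every scenario is realised by connected regions in $\mathbb R^n$ for $n\ge3$. The next theorem is a counterpart for motion. It places no restriction on how often the scenario changes.

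**Theorem 3.4.** *Let $n\geq3$, and let $\sigma(t)$, for $t\in J$, be scenarios over $V$. There is a motion of connected regions in $\mathbb R^n$ with scenario $\sigma(t)$ at every $t$ iff each closed condition holds of each pair on a closed subset of $J$. The regions can be chosen semialgebraic and with connected interiors.*

**Theorem 3.5.** *Let $n\ge 3$. Let $\sigma_0,\dots,\sigma_k$ be scenarios in which consecutive relations of each pair are equal or neighbours. Then some motion of connected regions in $\mathbb R^n$ has scenario $\sigma_i$ at moment $i$, and each pair changes its relation at most once during each interval $[i,i+1]$.*

For the proofs, in Appendix B, we describe a scenario by linear inequalities on finitely many real vectors. Dominance then amounts to relaxing strict inequalities, and motions are obtained as convex combinations.

**Theorem 3.6.** *For every $n\ne2$, satisfiability of $\mathcal{PTL}[\mathcal{RCC}\text{-}8]$-formulas in motions of connected regions in $\mathbb R^n$ is* PSPACE-*complete, and reachability is in* PSPACE.

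### 3.3 Motions of Balls

The regions in Theorem 3.4 may acquire and lose handles. If they must remain balls, then motions again carry undecidable information.

**Theorem 3.7.** *For every $n\ge3$, there is a network of $\mathsf P$- and $\mathsf{DC}$-constraints whose deformation problem is undecidable in every class of motions of balls in $\mathbb R^n$ that contains the tame motions.*

In the proof, in Appendix C, a token walks through a maze and drags two tethers. Each tether records the walk in a free group, and we apply the theorem of Mihailova (1958) on products of two free groups.

## 4. Conclusion

Table 1 collects the results. On the line, deformation is just a connectivity question for a semilinear set of endpoint vectors.

| problem | regions | $n=1$ | $n=2$ | $n\ge3$ |
|---|---|---|---|---|
| reachability | connected | in PSPACE (Thm. 3.6) | undecidable (Thm. 3.1) | in PSPACE (Thm. 3.6) |
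| $\mathcal{PTL}[\mathcal{RCC}\text{-}8]$ | connected | PSPACE-complete (Thm. 3.6) | undecidable (Cor. 3.3) | PSPACE-complete (Thm. 3.6) |
| deformation | balls | decidable | undecidable (Thm. 3.2) | undecidable (Thm. 3.7) |

Table 1: Reasoning about continuous motion in $\mathbb R^n$.

Reasoning with conceptual neighbourhoods is thus fully justified for connected regions in space. For connected regions in the plane, the usual setting of geographical applications, it admits spurious behaviours, and no effective refinement removes them all.

Several questions remain open:

1. Our networks leave many pairs unconstrained. Is planar deformation decidable when $\Theta$ fixes a base relation for every pair?
2. Is it decidable whether one given finite sequence of scenarios is realised by moving discs?
3. Does Theorem 3.4 hold in the plane if regions may be disconnected?

## Appendix A. Undecidability in the Plane

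In this appendix we prove Theorems 3.1 and 3.2. Motions can be reversed, so we begin with a reversible kind of machine.

### A.1 Counter Graphs

A *counter graph* is a finite simple graph, whose vertices and edges we call *nodes* and *links*, with the following data.

- Every node $u$ has a *phase* $\rho(u)=(\rho_1(u),\rho_2(u))\in(\mathbb Z/6)^2$.
- The phases at the ends of a link are equal or differ by $\pm1$ in one coordinate.
- A link with phase $(0,0)$ at both ends may *test* counter 1, counter 2, or both.

A *state* is a pair $(u,m)$ with $m\in\mathbb Z^2$ congruent to $\rho(u)$. States $(u,m)$ and $(v,m')$ are *adjacent* if $uv$ is a link, $|m_r-m'_r|\le1$ for $r=1,2$, and $m_r=0$ for each counter $r$ tested by $uv$. Adjacency is symmetric, and so the states fall into *components*.

**Lemma A.1.** *There is a counter graph with nodes $q_0,q_h$ for which it is undecidable, given $k$, whether the component of $(q_0,(6\cdot2^k,0))$ contains a state with node $q_h$. If it does, it contains $(q_h,(6,0))$. The links at $q_0$ and $q_h$ test counter 2 only.*

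**Proof.** Fix a deterministic two-counter program, with initial instruction $q_0$ and halting instruction $q_h$, for which halting on input $(k,0)$ is undecidable. We may assume that it empties its counters before halting. Following Minsky (1967), store the counters $(i,j)$ as $2^i3^j$. With $p=2$ or $3$, an increment becomes the rule $(q,x)\to(q',px)$. A conditional decrement becomes the rules

$$(q,px)\to(q',x),\qquad (q,px+b)\to(q'',px+b)\quad(0<b<p).$$

Let $x$ range over $\mathbb Z$. Every pair then has exactly one successor, except that pairs with $q_h$ have none. Hence termination is preserved when a rule is applied in either direction.

Each rule has the form $(q,ax+b)\to(q',a'x+b')$ with $a,a'\geq 1$. Replace it by the following chain, which has fresh nodes $s_i$ and acts on vectors $m\in\mathbb Z^2$:

$$q\xrightarrow{m_2=0?}s_1\xrightarrow{+(-b,0)}s_2\xrightarrow{m_1=0?}s_3\xrightarrow{+(b',0)}s_4\xrightarrow{m_2=0?}q'.$$

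Add a loop $+(-a,1)$ at $s_2$ and a loop $+(a',-1)$ at $s_3$. Every arrow may be traversed backwards, in which case its vector is subtracted.

The loop at $s_2$ connects exactly the vectors on a line $m_1+am_2=\text{const}$. Such a line has one vector with $m_2=0$ and at most one with $m_1=0$. The same holds at $s_3$, with $a'$ in place of $a$. So the chain connects $(q,(ax+b,0))$ with $(q',(a'x+b',0))$, through the vector $(0,x)$, and makes no other connections between states at $q$ and $q'$.

Finally, multiply all vectors by 6 and subdivide the arrows into unit steps. The partial sums modulo 6 serve as phases. ❑

### A.2 Scenes and Charts

Distances are taken in the maximum norm unless stated otherwise. Put $\mu=1/100$, and let $D^\mu$ denote the open $\mu$-neighbourhood of a set $D$. 'Near' means within $\mu$.

A *scene* is a contact network in which each variable $X$, called an *actor*, is given a *site* $D_X$. A site is a connected, simply connected, finite union of vertices, edges and squares of the integer lattice. We turn a scene into an ordinary contact network $\Theta$ that keeps the actors near their sites, up to a change of coordinates.

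Let $\Gamma$ be the grid graph of mesh $\mu$ on a square with integer corners that contains the 5-neighbourhood of all sites. Add the following to the scene.

- A *frame* variable $F_c$ for each vertex or edge $c$ of $\Gamma$. Require $\mathsf C(F_v,F_e)$ if the vertex $v$ is an end of the edge $e$. Require $\mathsf{DC}$ for all other pairs of distinct frame variables.
- A *keeper* $X^*$ for each actor $X$. Require $\mathsf C(X,X^*)$, and $\mathsf C(X^*,F_v)$ for one chosen vertex $v\in D_X$. Require $\mathsf{DC}(X,F_c)$ and $\mathsf{DC}(X^*,F_c)$ whenever $c\cap D_X=\emptyset$.

An *open model* of $\Theta$ interprets the variables by nonempty connected open subsets of the plane, so that $\mathsf C$-pairs meet and $\mathsf{DC}$-pairs do not. A *chart* for it is a homeomorphism $g$ of the sphere $\mathbb R^2\cup\{\infty\}$ such that, for all vertices $v$ and edges $e=uv$ of $\Gamma$,

$$g^{-1}(v)\in F_v,\qquad g^{-1}(e)\subseteq F_u\cup F_e\cup F_v .$$

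**Lemma A.2.** *Every open model of $\Theta$ has a chart. For any charts $g$ and $g'$:*

(i) *$g(X)\subseteq D_X^\mu$ for every actor $X$;*

(ii) *$g'\circ g^{-1}$ moves each point within distance 3 of a site by at most $2\mu$.*

**Proof.** In each $F_v$, choose a polygonal closed disc that meets $F_e$ for every edge $e$ at $v$. A thin neighbourhood of a tree will do. For $e=uv$, choose a polygonal arc in $F_e$ that joins the discs of $u$ and $v$ and meets them only in its ends. These arcs are pairwise disjoint. Prolong them inside each disc to a common point. The result is an embedding of $\Gamma$.

The graph $\Gamma$ is a subdivision of a 3-connected graph. By Whitney's theorem (see Diestel, 2017, Section 4.3), any two of its embeddings in the sphere differ by a homeomorphism. This gives a chart.

Let $D$ be a site, or an edge not touching the boundary of the grid. The boundary of $D^\mu$ is a cycle of $\Gamma$ disjoint from $D$. Therefore:

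$(*)$ if a connected set $Y$ avoids all $F_c$ with $c\cap D=\emptyset$, and $g(Y)$ meets $D$, then $g(Y)\subseteq D^\mu$.

Taking $Y=X\cup X^*\cup F_v$ gives (i).

For (ii), put $h=g'\circ g^{-1}$. Apply $(*)$ to $g'$, with $D=e=uv$ and $Y=F_u\cup F_e\cup F_v$. We get $h(e)\subseteq e^\mu$. So $h(\partial s)\subseteq s^\mu$ for every grid square $s$ away from the boundary. The complement of $s^\mu$ in the sphere is connected, and hence is either contained in the disc $h(s)$ or disjoint from it. It contains $h(v)$ for an inner vertex $v$ far from $s$, and $h(v)\notin h(s)$. Thus $h(s)\subseteq s^\mu$, which gives (ii). ❑

### A.3 The Scene of a Counter Graph

Let a counter graph have $d$ nodes and $l$ links. Put $x_*=80+4d$ and $y_*=-4l-4$. A *shaft* is a segment $\{c\}\times[y_*,0]$. The *row* of the $j$th link is $[-16,x_*]\times\{-4j\}$. To give an actor $X$ the *root* $z$ means to add an actor with site $\{z\}$ and require it to be in contact with $X$.

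**Selectors.**

- The actor *Floor* has site $[-16,x_*]\times\{y_*\}$, and *Post* has site $\{x_*\}\times[-4l,-4]$.
- The site of $Q$ is $\{-16\}\times[-4l,-4]$ together with all rows. Its root is $(-16,-4)$. We require $\mathsf C(Q,\mathit{Post})$.
- The site of $N$ is $[80,x_*-4]\times\{0\}$ together with the shafts at $80,84,\dots,x_*-4$, one for each node. Its root is $(80,0)$. We require $\mathsf C(N,\mathit{Floor})$.

**Rotors.** There is one rotor for each counter. We describe the first; the second is a copy shifted by 40 to the right. The *room* is $[-8,8]\times[0,8]$. The *left*, *middle*, *right* and *side* shafts are at $-4$, $0$, $4$ and $12$.

| actor | site | root |
|---|---|---|
| pegs $a$, $b$ | the room | none |
| strings $A$, $B$ | the room with the left, middle and right shafts | none |
| rope $A'$ | the room with $\{-4\}\times[8,12]$ | $(-4,12)$ |
| rope $B'$ | the room with $\{4\}\times[8,12]$ | $(4,12)$ |
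| wall $W$ | $(\{0,12\}\times[y_*,16])\cup([0,12]\times\{16\})$ | $(0,16)$ |

The constraints are as follows, where disjointness of unions abbreviates a conjunction of $\mathsf{DC}$-atoms:

- $A$ and $A'$ are in contact with $a$, while $B$ and $B'$ are in contact with $b$;
- $A$, $B$ and $W$ are in contact with *Floor*;
- $A\cup a$ is disjoint from $B\cup b$, and $A'\cup a$ is disjoint from $B'\cup b$;
- $W$ is disjoint from $a,b,A,B,A',B'$.

Note that strings may cross ropes. We encode a residue modulo 6 by the shafts that the strings use:

| residue | 0 | 1 | 2 | 3 | 4 | 5 |
|---|---|---|---|---|---|---|
| shaft of $A$ | left | left | right | right | middle | middle |
| shaft of $B$ | right | middle | middle | left | left | right |

Table 2: Positions of a rotor.

Every ordered pair of distinct shafts occurs once. Two columns differ in just one entry iff their residues are consecutive modulo 6.

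**Guards.** A link $uv$ *admits*:

- for $N$, the shafts of $u$ and $v$;
- for each string of rotor $r$, its shafts in the columns $\rho_r(u)$ and $\rho_r(v)$;
- for the wall of rotor $r$, the middle shaft and, unless the link tests $r$, the side shaft.

The link *bars* all other shafts in the sites of these actors. No shaft is admitted for both strings of a rotor. Moreover, any pair of shafts admitted for the two strings is column $\rho_r(u)$ or column $\rho_r(v)$.

Whenever the $j$th link bars the shaft at $c$ to an actor $X$, consider the square of side 2 centred at $(c,-4j)$. Add a *guard* $K$ whose site consists of the top and right sides, with their common corner as root. Add an actor $K'$ whose site consists of the other two sides. Require

$$\mathsf C(K,K')\wedge\mathsf{DC}(K,Q)\wedge\mathsf{DC}(K,X).$$

This completes the scene. Let $\Theta$ be its network, as in Appendix A.2.

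### A.4 An Invariant of Motions

Fix an open model of $\Theta$ and a chart. We identify the actors with their images under the chart.

**Lemma A.3.** *Suppose that $Q$ has a point near the right end of the row of a link $e$, and that $e$ bars a shaft to $X$. Then $X$ has no point near this shaft with ordinate at most $y_*+2$.*

**Proof.** The set $Q$ is path-connected, stays near its site and has a point near its root. So it contains a path running along the whole row. The actor $X$ touches its root or its peg, and so has a point with ordinate greater than $-\mu$. If the claim fails, $X$ contains a path running down the shaft past all rows.

The corresponding guard meets $K'$ near the top left or the bottom right corner of its square. Hence it contains a path along the top side or along the right side. The former crosses the path in $X$, and the latter crosses the path in $Q$. Both are forbidden. ❑

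A *reading* of the open model is a choice of the following points:

- a point of $Q\cap\mathit{Post}$ and a point of $N\cap\mathit{Floor}$;
- for each rotor, points $z\in A\cap\mathit{Floor}$ and $w\in B\cap\mathit{Floor}$;
- for each rotor, points $z'\in A'$ and $w'\in B'$ that lie in the root actors of these ropes.

By Lemma A.2, a reading singles out a link $e$, a node $u$ and a shaft for each string. By Lemma A.3, $u$ is an end of $e$. For the same reason, the shafts of rotor $r$ form column $\rho_r(v)$ of Table 2 for some end $v$ of $e$.

We now measure the twist of a rotor, regarding points as complex numbers. By Lemma A.3, the downward ray from $w$ avoids $A\cup a$, and the downward ray from $z$ avoids $B\cup b$. So loops in $A\cup a$ do not wind around $w$, and loops in $B\cup b$ do not wind around $z$. These loops generate the fundamental group of $(A\cup a)\times(B\cup b)$. Therefore $\arg(\xi-\eta)$ has a continuous branch $\alpha(\xi,\eta)$ on this product. Using the upward rays from $z'$ and $w'$, we similarly get a continuous branch $\alpha'$ on $(A'\cup a)\times(B'\cup b)$.

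Normalise $\alpha'$ so that $\alpha'(z',w')$ is close to $\pi$. Normalise $\alpha$ so that it agrees with $\alpha'$ on the connected set $a\times b$. The vector $z-w$ is almost horizontal, and so $\alpha(z,w)$ is within $1/100$ of $(1-\kappa)\pi$ for an integer $\kappa$.

Equivalently, move a pair $(\xi,\eta)$ from $(z',w')$ to $a\times b$ through the second product, and on to $(z,w)$ through the first. Then $\xi-\eta$ turns by approximately $-\kappa\pi$.

The number $\kappa$ is even iff $z$ is to the left of $w$, that is, in columns 5, 0 and 1. Hence there is a unique integer $\nu$ that is congruent to the column number modulo 6 and satisfies

$$\lfloor(\nu+1)/3\rfloor=\kappa .$$

We call $\nu$ the *value* of the rotor.

**Lemma A.4.** (i) *The link, the node and the values of a reading do not depend on the chart.*

(ii) *Replacing one point of a reading changes each value by at most 1.*

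(iii) *If the link of a reading tests counter $r$, then rotor $r$ has value 0.*

**Proof.** (i) Let $h$ be the change of chart. By Lemma A.2 (ii), it does not alter the selected row and shafts. Take a path of pairs $(\xi,\eta)$ that computes $\kappa$. Wherever the Euclidean distance between the two points is less than 1, push $\eta$ straight away from $\xi$ until the distance is 1. This is a homotopy with fixed ends, through pairs of distinct points within distance 3 of the sites. So it changes neither the turning of the path nor the turning of its $h$-image. On the new path, $h$ alters every direction by less than $1/10$. Thus $\kappa$ is the same in both charts.

(ii) The points in $Q$ and $N$ do not affect the values. Suppose that $z$ is replaced. The function $\alpha(\cdot,w)$ is a branch of the argument on the plane slit downwards from $w$. So $\kappa$ is unchanged if the new point lies on the same side of $w$ as the old one. If $z$ passes from the left of $w$ to its right, $\alpha$ drops by about $\pi$, and $\kappa$ grows by 1. Symmetrically, $\kappa$ grows by 1 if $w$ passes from the left of $z$ to its right, and is unchanged if $w$ stays on its side. The reverse passages decrease $\kappa$ by 1.

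In Table 2, the two passages that increase $\kappa$ are the steps $1\to2$ and $4\to5$. These are exactly the steps at which $\lfloor(\nu+1)/3\rfloor$ grows. So $\nu$ changes by at most 1. The same argument with upward slits shows that replacing $z'$ or $w'$ changes nothing.

(iii) Use the coordinates of the first rotor. The link bars the side shaft to $W$. So $W$ contains a path near the vertical axis, from ordinate 15 down to near the floor. Prolong this path by two vertical rays.

The link also bars the middle shaft to both strings. Hence the prolonged path avoids the connected sets $U=A\cup a\cup A'$ and $U'=B\cup b\cup B'$. The point $z'$ lies to its left and $w'$ to its right. So $U$ and $U'$ are disjoint, the abscissae in $U$ are at most $\mu$, and those in $U'$ are at least $-\mu$.

Take a path of pairs that computes $\kappa$. Its two coordinate paths lie in $U$ and $U'$, and so are disjoint. We may therefore traverse them one after the other without changing the turning. While $\xi$ moves, $\eta$ rests at $w'$, with abscissa about 4. While $\eta$ moves, $\xi$ rests at $z$, with abscissa about $-4$. Thus $\xi-\eta$ always has negative real part, and $\kappa=0$. The column is 0, and so $\nu=0$. ❑

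Consider a reading with node $u$ and values $\nu_1,\nu_2$. Its *state* is $(u,m)$, where $m_r$ is the integer congruent to $\rho_r(u)$ with $|m_r-\nu_r|\le1$.

**Lemma A.5.** *The states of all readings of an open model lie in one component.*

**Proof.** It suffices to replace one point at a time. Let the link be $uv$ and the node $u$.

Replacing the point in $Q$ changes neither the node nor the values. Replacing a point of rotor $r$ changes $\nu_r$ by at most 1 and keeps its residue in $\{\rho_r(u),\rho_r(v)\}$. So it does not change $m_r$.

Finally, suppose that replacing the point in $N$ changes the state to $(v,m')$. Each $\nu_r$ equals one of $m_r,m'_r$ and is within 1 of the other. If $uv$ tests $r$, then $m_r=\nu_r=0$ by Lemma A.4. So the two states are adjacent. ❑

Call this component the *class* of the open model. Suppose that one open model is contained in another, variable by variable. Then a chart and a reading of the smaller model also serve for the larger one, and give the same state. So the two models have the same class.

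Given a model of $\Theta$ by compact connected sets, their open $\varepsilon$-neighbourhoods form an open model for all small $\varepsilon$. Its class does not depend on $\varepsilon$, and we call it the class of the given model.

**Lemma A.6.** *The class is constant along every motion of connected regions that satisfies $\Theta$ throughout.*

**Proof.** Fix $t$, and choose $\varepsilon$ so that the $2\varepsilon$-neighbourhoods of the regions at $t$ form an open model. By (M1), this open model contains the $\varepsilon$-neighbourhoods of the regions at all $t'$ close to $t$. So the class is locally constant. ❑

### A.5 Constructing Motions

Put $p=(-4,4)$ and $q=(4,4)$ in the room. For each $\nu\in\mathbb Z$, we fix disjoint rectilinear arcs $A_\nu$ and $B_\nu$ with rational corners. They lead from $p$ and $q$ through the interior of the room, and then down the shafts of column $\nu\bmod 6$ to the floor.

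The arcs $A_0$ and $B_0$ are vertical. We proceed by induction away from 0, in both directions. At each step, one arc is kept and the other is replaced by an arc to the unused shaft. We choose the new arc so that it avoids the kept arc and meets the old one only in its starting point. This is possible because the open room remains connected when two disjoint slits, each running from the boundary to an inner point, are removed. The arcs can be computed from $\nu$ by search.

Let $(u,m)$ be a state. Let $e$ be a link at $u$ such that $m_r=0$ whenever $e$ tests $r$. A *standard model* of $(u,m)$ with link $e$ is obtained by first giving each actor a *core*, which is a rectilinear tree or a point:

- the pegs have cores $\{p\}$ and $\{q\}$, and the ropes run vertically from their roots to the pegs;
- the strings of rotor $r$ have cores $A_{m_r}$ and $B_{m_r}$;
- the wall of rotor $r$ runs from its root to the floor, through the middle shaft if $e$ tests $r$, and through the side shaft otherwise;
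- $Q$ occupies its vertical segment and the row of $e$, while $N$ occupies its horizontal segment and the shaft of $u$;
- each guard occupies one of its two sides, chosen so as not to cross the core of $Q$ or of its actor $X$;
- every other actor occupies its whole site.

The actors are the closed $\varepsilon$-neighbourhoods of their cores, for a small $\varepsilon\le\mu/4$. The keepers are the closed $\mu/4$-neighbourhoods of the sites. For a grid vertex, the frame region is its closed $\mu/4$-neighbourhood. For a grid edge, it is the closed $\mu/16$-neighbourhood of the middle half of the edge. This is a model of $\Theta$ by simple polygons.

**Lemma A.7.** (i) *The class of a standard model is the component of its state.*

(ii) *Standard models of states in the same component are joined by a tame motion that satisfies $\Theta$ throughout.*

**Proof.** (i) The identity is a chart, and the ends of the cores form a reading. The turning can be computed along the cores. For $(A_0,B_0)$ it is 0. The slit argument of Lemma A.4 (ii), applied to each replacement of an arc, shows by induction that $(A_\nu,B_\nu)$ has value $\nu$.

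(ii) To *switch* an actor is to grow its core along a new branch and then retract the old branch. During a switch the core remains a tree, and its required contacts are kept. Two standard models with the same state and link differ only in $\varepsilon$ and in guards that have both sides free. So they are joined by switches and a change of thickness.

To pass from a link $e$ to a link $e'$ in the same state, proceed in three steps:

1. switch the walls of the counters tested by $e'$ to the middle shaft, which is possible because these counters are 0;
2. switch $Q$ to the row of $e'$;
3. switch the walls of the counters not tested by $e'$ to the side shaft.

To pass along $e$ to an adjacent state, switch $N$. If a counter changes, also switch the one string whose arc changes. In that case $e$ is not a test, and so the wall is outside the room.

At no time does $Q$ enter a row while some actor is in a shaft that this row bars to it, or the other way round. So, just before an actor enters a new row or shaft, both sides of each guard concerned are free. We first switch these guards to the side that is not about to be crossed.

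Thus the cores satisfy all constraints of the scene at all times. There are only finitely many switches. For sufficiently small $\varepsilon$, the neighbourhoods of the cores are therefore simple polygons that perform a tame motion satisfying $\Theta$. ❑

**Proof of Theorem 3.2.** Let $\Theta$ be the network of the counter graph from Lemma A.1. Given $k$, compute standard models of $(q_0,(6\cdot2^k,0))$ and $(q_h,(6,0))$. If these states lie in one component, Lemma A.7 joins the models by a tame motion. Otherwise the models have different classes, and Lemma A.6 shows that no motion of connected regions joins them within $\Theta$. ❑

**Proof of Theorem 3.1.** Given $k$, extend the counter graph of Lemma A.1 by new nodes $s,s'$, a link $ss'$ that tests both counters, and a path from $s'$ to $q_0$ that adds $(6\cdot2^k,0)$. This only attaches a dead-end path to each state at $q_0$. So the component of $(s,(0,0))$ contains a state at $q_h$ iff the condition of Lemma A.1 holds.

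Add to the scene two actors $M_0$ and $M_1$, whose sites are the lower ends of the shafts of $s$ and $q_h$. Let $\Theta$ be the resulting network, and put $\Theta_i=\mathsf C(N,M_i)$. If the condition holds, Lemma A.7 provides a tame motion as required.

Conversely, take any motion of connected regions as required. At moment 0, Lemma A.3 shows that the link of every reading admits the shaft of $s$. So this link is $ss'$, and both values are 0 by Lemma A.4. The class at moment 0 is therefore the component of $(s,(0,0))$.

At moment 1, the link of every reading has $q_h$ as an end. As in the proof of Lemma A.5, the state of the reading is equal or adjacent to a state at $q_h$. By Lemma A.6 the two classes coincide, and so the condition holds. ❑

## Appendix B. The Decidable Cases

In this appendix we prove Theorems 3.4–3.6.

Let the index set $I$ contain two elements, $c(X,Y)$ and $p(X,Y)$, for each ordered pair of variables in $V$. A *profile* is a family $u=(u^i)_{i\in I}$ of vectors in $\mathbb R^V$ such that $u_X^{c(X,X)}\geq1$ for all $X$. It *fits* a base relation $b$ at a pair $(X,Y)$ if it meets the following requirements, both for $b$ on $(X,Y)$ and for the inverse of $b$ on $(Y,X)$.

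| if $b$ implies | then | for | strictly, if $b$ implies |
|---|---|---|---|
| $\mathsf P$ | $u^i_X\le u^i_Y$ | all $i$ | $\mathsf{NTPP}$ |
| $\neg\mathsf O$ | $u^i_X+u^i_Y\le0$ | all $i$ | $\neg\mathsf C$ |
| $\mathsf C$ | $u^i_X\ge0$ and $u^i_Y\ge0$ | $i=c(X,Y)$ | $\mathsf O$ |
| $\neg\mathsf{NTPP}$ | $u^i_X\geq 0$ and $u^i_X\ge u^i_Y$ | $i=p(X,Y)$ | $\neg\mathsf P$ (second inequality only) |

The first column lists exactly the closed conditions. This gives the following observation.

$(**)$ Suppose that several profiles fit, at some pair, relations that dominate $b$, and that one of them fits $b$ itself. Then every convex combination that gives this one positive weight fits $b$ at that pair.

**Lemma B.1.** *For every scenario $\sigma$, there is a profile $u^\sigma$ that fits $\sigma$ at all pairs.*

**Proof.** Realise $\sigma$ in a topological space. Let $h(X)$ be the number of $Z\in V$ with $Z\subseteq X$. With each point $y$, associate the vector whose $X$-coordinate is

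$$h(X)\ \text{ if }y\in\mathbb IX,\qquad 0\ \text{ if }y\in X-\mathbb IX,\qquad h(X)-2|V|-1\ \text{ if }y\notin X.$$

All these vectors satisfy the first row of the table, because $h$ is monotone and grows under proper inclusion. They satisfy the second row because, under $\neg\mathsf O$, an interior point of one set lies outside the other.

For $c(X,Y)$, take the vector of a point in $\mathbb IX\cap\mathbb IY$ if there is one, and otherwise of a point in $X\cap Y$ if there is one. For $p(X,Y)$, use a point in the first nonempty set among $X-Y$, $X-\mathbb IY$ and $X$. In the last case, $\neg\mathsf{NTPP}$ forces $X=Y$. For any remaining index, use an arbitrary point. The last two rows now hold. ❑

**Lemma B.2.** *Let $n\geq3$. One can assign to each profile $u$ semialgebraic regions $X(u)\subseteq\mathbb R^n$, $X\in V$, with connected interiors, so that:*

(i) *if $u$ fits $b$ at $(X,Y)$, then $X(u)$ and $Y(u)$ stand in the relation $b$;*

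(ii) *every continuous path of profiles gives a motion.*

**Proof.** Embed the complete graph $G$ on $I$ in $\mathbb R^n$ with straight edges. At the point with parameter $\lambda\in[0,1]$ on the edge from $i$ to $j$, put

$$f_X=(1-\lambda)u^i_X+\lambda u^j_X-\lambda(1-\lambda).$$

Triangulate a cube containing $G$ in its interior so that $G$ becomes a full subcomplex. For a point $y$, let $\delta(y)$ be its total barycentric weight on vertices outside $G$. If $\delta(y)<1$, normalising the remaining weights gives a point $\pi(y)\in G$. Every such $y$ lies on a segment from $\pi(y)$ along which $\pi$ is constant and $\delta$ increases from 0 towards 1. Call this segment a *fibre*. On the open set $\{\delta<1\}$, define

$$F_X(y)=f_X(\pi(y))-\frac{\delta(y)}{1-\delta(y)},\qquad X(u)=\{y\mid F_X(y)\ge0\}.$$

The set $X(u)$ is compact and semialgebraic. Since $F_X$ strictly decreases outwards along fibres, the interior of $X(u)$ is $\{F_X>0\}$. As $F_X$ is jointly continuous in $y$ and $u$, conditions (M1) and (M2) follow.

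Next, we join any point of $X(u)$ to the vertex $c(X,X)$ by a path on which $F_X>0$, except possibly at the start. First move inwards along a fibre. Then move to a vertex $j$ in a direction in which $f_X$ increases; there is one, since $f_X$ is strictly convex on edges. Now $u^j_X\ge0$. So $f_X\ge(1-\lambda)^2$ on the edge from $c(X,X)$ to $j$, and we finish along this edge. Hence $X(u)$ is a region with connected interior.

It remains to prove (i). Each vector $(F_X(y))_{X\in V}$ is a convex combination of the $u^i$, minus a nonnegative multiple of $(1,\dots,1)$. So it satisfies the first two rows of the table. This yields $\mathsf P$, $\mathsf{NTPP}$, $\neg\mathsf O$ and $\neg\mathsf C$ whenever $b$ implies them.

The vertex $c(X,Y)$ witnesses $\mathsf C$ and $\mathsf O$ when required. For the last row, move outwards from the vertex $p(X,Y)$ until $F_X=0$. At this point $F_Y\le0$, which witnesses $\neg\mathsf{NTPP}$. In the strict case $F_Y<0$, which witnesses $\neg\mathsf P$. ❑

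**Proof of Theorem 3.4.** Necessity was shown in Section 2.2. For sufficiency, consider a scenario $\tau$. Let $J_\tau$ be the set of moments $t$ at which $\tau$ dominates $\sigma(t)$ at all pairs. This means that every closed condition false in $\tau$ is false at $t$. So $J_\tau$ is open in $J$.

Choose continuous weights $w_\tau(t)\geq 0$ that sum to 1 and are positive exactly on $J_\tau$. For instance, normalise the functions $\min(1,\operatorname{dist}(t,J-J_\tau))$. Since $t\in J_{\sigma(t)}$, observation $(**)$ shows that $\sum_\tau w_\tau(t)u^\tau$ fits $\sigma(t)$ at all pairs. Now apply Lemma B.2. ❑

**Proof of Theorem 3.5.** Interpolate linearly between $u^{\sigma_i}$ and $u^{\sigma_{i+1}}$. At each pair, one of the two relations dominates the other. By $(**)$, the profile fits the dominated relation throughout $(i,i+1)$. Apply Lemma B.2. ❑

**Proof of Theorem 3.6.** A formula $\chi$ holds on a closed set of moments iff

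$$\neg\chi\to(\neg\chi\,\mathcal U\,\top)\wedge(\neg\chi\,\mathcal S\,\top)\tag{1}$$

holds at all moments.

Let $n\ge3$. Extend the given formula by requiring, at all moments, $\mathsf C(X,X)$ for each variable and (1) for each closed condition on each pair. By Theorem 3.4, the result has a topological temporal model over $\mathbb R$ iff the given formula holds in a motion of connected regions. Theorem 2.1 gives the upper bound.

For $n=1$, connected regions are intervals, and motions are continuous changes of their endpoints. Take a propositional variable for each comparison $x\le x'$ between endpoints. The base relations are Boolean combinations of these variables. Require that they always describe a total preorder in which each left endpoint strictly precedes its right endpoint, and that each of them satisfies (1).

Every motion meets these requirements. Conversely, take a propositional model of them, and fix one endpoint vector for each admissible preorder. Mix these vectors with continuous weights as above, a preorder having positive weight exactly when it contains all currently true comparisons. The result is a motion with the prescribed comparisons. So Theorem 2.1 applies again.

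Reachability is expressed by $\Theta_0\wedge\Theta\wedge(\Theta\,\mathcal U\,(\Theta\wedge\Theta_1))$, and so is in PSPACE as well.

For hardness, note that atoms $\mathsf C(X_i,Y_i)$ with distinct variables can hold on arbitrary closed sets of moments: let one cube slide to and from another. Use one such atom $\chi$ as a clock. Require $\chi$ now, and require $(\neg\chi\,\mathcal U\,\chi)\wedge(\neg\chi\,\mathcal S\,\top)$ whenever $\chi$ holds. The ticks from now on form a closed discrete set with no last element, and so have order type $\omega$. Relativising $\mathcal U$ to the ticks gives a reduction of propositional temporal satisfiability over $\langle\mathbb N,<\rangle$, which is PSPACE-hard (Sistla & Clarke, 1985). ❑

## Appendix C. Motions of Balls

**Proof of Theorem 3.7.** Fix a finitely presented group $\langle a,b\mid R\rangle$ with undecidable word problem, and let $\mathbf F$ be the free group on $a,b$. Let $H\le\mathbf F\times\mathbf F$ be generated by $(a,a)$, $(b,b)$ and the pairs $(r,1)$ for $r\in R$. Then $(w,1)\in H$ iff $w$ is trivial in the group (Mihailova, 1958; see Lyndon & Schupp, 1977, Chapter IV).

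*The network.* Let $\mathrm{pr}$ be the projection of $\mathbb R^n$ onto the first two coordinates, and call the third coordinate *height*. Consider the four open unit squares with lower left corners $(\pm4,\pm4)$. Let $E_1$ be $[-9,9]^2$ without two of them, and $E_2$ the same square without the other two. Identify each $\pi_1(E_r,0)$ with $\mathbf F$. A loop in $E_1\cap E_2$ then has a *label* in $\mathbf F\times\mathbf F$, and every label occurs.

For each generator of $H$, choose a lattice loop with this label that visits the origin only at its ends. Lift it to an ascending lattice staircase that leaves the vertical axis and returns to it. Use disjoint ranges of heights above 3 for different generators. The *maze* consists of these staircases and the part of the axis from the point $o$ of height 3 up to a height $h_*$ above them all. The labels of its closed walks at $o$ form exactly $H$. Put $D_r=E_r\times[0,h_*]\times\{0\}^{n-3}$.

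Take a cubical grid of mesh $\mu=1/100$ on a cube $\Sigma$ that is centred at 0 and contains $D_1\cup D_2$ in its interior. The variables are a *token* $T$, two *tethers* $T_1,T_2$, and one $F_c$ for each grid cell $c$ of any dimension. The network $\Theta$ requires:

- $\mathsf P(F_c,F_{c'})$ if $c\subseteq c'$, and $\mathsf{DC}(F_c,F_{c'})$ if $c\cap c'=\emptyset$;
- $\mathsf P(F_0,T_r)$ and $\mathsf P(T,T_r)$, where $0$ is the central vertex;
- $\mathsf{DC}(T,F_c)$ if $c$ avoids the maze, and $\mathsf{DC}(T_r,F_c)$ if $c$ avoids $D_r$.

*Models.* Let $y$ be a point of the maze at height $h$. Let $\gamma_r$ be a piecewise linear path in $E_r$ from 0 to $\mathrm{pr}\,y$. These data define a model of $\Theta$ by polyhedral balls, as follows. The regions $F_c$ and $T$ are the closed $\mu/4$-neighbourhoods of $c$ and $y$, in the maximum norm. The tether $T_r$ is a tube between the heights $-\mu/4$ and $h+\mu/4$, whose sections are $(n-1)$-cubes of radius $\mu/4$. The centre of the section runs along $\gamma_r$ between the heights 1 and $h-1$, and is stationary elsewhere.

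Let $\mathfrak M_w$ be the model in which $y=o$, the loop $\gamma_1$ represents $w$, and $\gamma_2$ is constant. In $\mathfrak M_1$ both loops are constant. We show that $\mathfrak M_w$ can be deformed into $\mathfrak M_1$ iff $(w,1)\in H$.

($\Leftarrow$) Move $y$ along a closed walk with label $(w,1)^{-1}$. Each $\gamma_r$, followed by the projection of this walk, is null-homotopic in $E_r$. A piecewise linear null-homotopy deforms $\gamma_r$ into the constant path while its end follows $\mathrm{pr}\,y$. This gives a tame motion.

($\Rightarrow$) Take a motion of balls from $\mathfrak M_w$ to $\mathfrak M_1$ that satisfies $\Theta$. We first show that, at every moment, the $F_c$ cover both tethers.

The $F_c$ are contractible. By induction on dimension, there is a continuous map $\phi\colon\Sigma\to\mathbb R^n$ with $\phi(c)\subseteq F_c$ for all $c$. Points more than $2\mu$ apart lie in disjoint cells, and so have different images. Hence the maps

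$$x\mapsto\phi(x)-\phi(-\lambda x),\qquad 0\le\lambda\le1,$$

do not vanish on $\partial\Sigma$. The map with $\lambda=1$ is odd, and so has odd degree (Borsuk, 1933). Thus $\phi|_{\partial\Sigma}$ has nonzero degree about $\phi(0)$. The connected set $T_r$ contains $\phi(0)$ and avoids $\phi(\partial\Sigma)$. So the degree is nonzero about each of its points, and $T_r\subseteq\phi(\Sigma)\subseteq\bigcup_cF_c$.

Choose $\eta>0$ smaller than the distance between any two disjoint histories of the $F_c$. Give a cell $c$ the weight $\max(0,\eta-\Delta_c)$ at $(x,t)$, where $\Delta_c$ is the distance from $(x,t)$ to the history of $F_c$. Let $\psi(x,t)$ be the weighted mean of the centres of the cells. By the covering property, $\psi$ is defined and continuous on the histories of the tethers.

If $x\in F_c(t)$, then only cells that meet $c$ have positive weight. So $\psi(x,t)$ is within $2\mu$ of every point of $c$. Consequently:

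- $\psi$ maps $T(t)$ within $2\mu$ of the maze, $T_r(t)$ within $2\mu$ of $D_r$, and $F_0(t)$ within $2\mu$ of 0;
- at $t=0$ and $t=1$, $\psi$ moves points by less than $3\mu$.

The open $4\mu$-neighbourhood of $E_r$ deformation retracts onto $E_r$. Since $T_r(t)$ is a ball, the map $\mathrm{pr}\,\psi(\cdot,t)$ has a unique lift $\ell_r(\cdot,t)$ to the universal cover of this neighbourhood that sends $F_0(t)$ close to a fixed lift of 0.

The map $\ell_r$ is continuous on the interior history of $T$. Indeed, its value at $(x,t)$ can be computed along a path in $\mathbb IT_r(t)$ from $\mathbb IF_0(t)$ to $x$. By (M2), this path, together with a neighbourhood of $x$, serves for all nearby moments.

The interior history of $T$ is open and has nonempty connected sections. So it contains a path from moment 0 to moment 1. The $\psi$-image of this path stays within $2\mu$ of the maze, and begins and ends close to $o$. It is therefore homotopic, within a small neighbourhood of the maze, to a closed walk with some label $(g_1,g_2)\in H$.

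The map $\ell_r$ lifts the projection of this image. In $\mathfrak M_w$, the two lifts start on the sheets $w$ and $1$, respectively. In $\mathfrak M_1$, both end on the sheet $1$. Hence $wg_1=1$ and $g_2=1$, and so $(w,1)\in H$. ❑
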